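# Uniform Simulations for Causal Discovery: An Exact Onion Method for DAGs and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Kummerfeld (2024) proposed validating causal discovery algorithms on correlation matrices drawn uniformly from those Markov to a directed acyclic graph (DAG). Their main theorem states that the DAG-adaptation of the Onion (DaO) method produces such draws. We show that this statement fails on three vertices, and we determine what can replace it.

We give a sampler that is exactly uniform in the edge correlations for every DAG. On a DAG with $p$ vertices and edge set $E$ it takes $O(2^{|E|}p^4)$ expected operations. It needs no rejection on a class containing all polytrees and complete DAGs, and it takes polynomial time on almost all Erdős–Rényi DAGs of average degree at most $(\log p)/100$. The exponential worst case is necessary under the randomized Gap Exponential Time Hypothesis. Even very rough sampling is NP-hard on bounded-degree DAGs with at most two parents per vertex, whether uniformity refers to the edge correlations or to surface area.

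## 1 Introduction

Causal discovery algorithms are mostly judged on simulated data, and their rankings depend on how the simulated models are drawn (Reisach et al., 2021). Andrews and Kummerfeld (2024) proposed an appealing standard: given a DAG, draw a correlation matrix uniformly from those Markov to it. Their main theorem (Section 3.2 of the May 2024 version) states that the DaO method does this for every DAG in one pass through the vertices.

That theorem needs correction. On the fork $2\leftarrow1\rightarrow3$, the DaO method gives
$$
\mathbb E R_{12}^2=\tfrac14,\qquad \mathbb E R_{13}^2=\tfrac13 .
$$
The set being sampled is unchanged when vertices 2 and 3 are exchanged. The output is therefore not uniform in any sense that is indifferent to the names of the variables.

This leaves the original problem open. We solve it with an exact sampler for all DAGs, the *Block Onion method*. We then show that, under standard complexity assumptions, no sampler can be both uniform and efficient on all DAGs.

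**Paper Organization.** The rest of this section lists our results, reviews related work, and defines uniformity. Section 2 fixes notation. Section 3 develops and analyzes the sampler. Section 4 proves the lower bounds, and Section 5 discusses consequences for simulation studies.

### 1.1 Contributions

1. We characterize the DAGs on which the DaO method is uniform in the edge correlations (Proposition 2).
2. We give a sampler that is exactly uniform in this sense on every DAG, at expected cost $O(2^{|E|}p^4)$ (Theorem 4).
3. We prove that it takes polynomial time on almost all sparse Erdős–Rényi DAGs (Theorem 5).
4. We prove that approximate uniform sampling is NP-hard at in-degree two, for both definitions of uniformity in Section 1.3. For the edge-uniform law we prove a $2^{\Omega(|E|)}$ lower bound under randomized Gap-ETH (Theorem 10).

### 1.2 Previous Work

Ghosh and Henderson (2003) introduced the Onion method for unconstrained correlation matrices. Lewandowski et al. (2009) recast it using elliptical distributions, and Hansen (2026) relates it to the Bartlett decomposition. These methods cover complete DAGs. The adaptation of the Onion coordinates to general DAGs is due to Andrews and Kummerfeld (2024). Their proof that these coordinates reach exactly the Markov matrices is unaffected by our correction, and our sampler uses their coordinates.

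Kurowicka (2014) extends the partial-correlation parameterization to chordal patterns. Córdoba et al. (2020) sample uniformly from correlation matrices with a chordal pattern of zeros. Fakhar et al. (2026) generate matrices with general zero patterns by convex optimization. Zero patterns define convex sets, whereas the constraints of a DAG are generally nonlinear. Breiding and Marigliano (2020) sample from algebraic manifolds by solving polynomial systems, without a polynomial bound on the running time.

Ormaniec et al. (2024) and Herman et al. (2025) give other generators of standardized causal models. They do not aim at uniformity, and Herman et al. describe the DaO method as uniform. We know of no earlier correction of that claim and no earlier hardness result for this problem.

Our reductions use a familiar principle: repeat a gadget until a random sample reveals a near-optimal solution (see Jerrum et al., 1986). The work lies in making such gadgets from a DAG alone, since the input has no weights and the identity matrix is always feasible.

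### 1.3 What Does It Mean to Sample Uniformly?

Let $\mathcal M(\mathcal G)$ be the set of positive definite correlation matrices Markov to $\mathcal G=(V,E)$. It is a manifold of dimension $|E|$, with the correlations of adjacent vertices as global coordinates (Lemma 1). Unless $\mathcal G$ is complete it has Lebesgue measure zero, so a reference measure must be chosen. There are two natural choices.

- The **edge-uniform law** $\lambda_{\mathcal G}$ is normalized Lebesgue measure on the edge correlations.
- The **surface-uniform law** $\sigma_{\mathcal G}$ is normalized $|E|$-dimensional Hausdorff measure on $\mathcal M(\mathcal G)\subset\mathbb R^{\binom p2}$. The total measure is finite because the set is bounded and semialgebraic.

Both are the usual uniform law when $\mathcal G$ is complete. Markov equivalent DAGs share their adjacencies and the set $\mathcal M(\mathcal G)$, so they share each law. Our sampler targets $\lambda_{\mathcal G}$, and our NP-hardness result covers both.

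## 2 Background

### 2.1 Directed Acyclic Graphs

Let $V=[p]$, labelled so that $i\to j$ implies $i<j$. Write $\mathrm{pa}(j)$ for the parents of $j$, and put $k_j=|\mathrm{pa}(j)|$ and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A *source* has no parents.

Every vertex counts as its own ancestor. Two vertices are *related* if they have a common ancestor. A set is *ancestral* if it contains all ancestors of its members. The *depth* of a DAG is the length of its longest directed path.

### 2.2 DAG Models

Write $R_S$ for the principal submatrix of $R$ on $S$, with $\det R_\varnothing=1$. For $X\sim N(0,R)$, the correlation matrix $R$ lies in $\mathcal M(\mathcal G)$ exactly when
$$
X_j=\beta_j^\top X_{\mathrm{pa}(j)}+Z_j\qquad(j\in V)
$$
with independent errors $Z_j$ of variances $\omega_j>0$. In particular, unrelated vertices are uncorrelated. For $A\subseteq[j-1]$,
$$
\omega_j\le \mathrm{Var}(X_j\mid X_A)\le1, \tag{1}
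$$
with equality on the left if $\mathrm{pa}(j)\subseteq A$. We also use the Schur complement identity
$$
\det R_S=\prod_{j\in S}\mathrm{Var}(X_j\mid X_{S\cap[j-1]}). \tag{2}
$$

### 2.3 The DaO Method

The multivariate Pearson type II law $\mathrm{mPII}_k(\gamma)$ has density proportional to $(1-\|w\|^2)^{\gamma-1/2}$ on the open unit ball of $\mathbb R^k$. Under this law, $1-\|w\|^2\sim\mathrm{beta}(\gamma+\frac12,\frac k2)$.

Let $L_j$ be the Cholesky factor of $R_{\mathrm{pa}(j)}$. Define the *edge coordinates* and the *Onion coordinates* by
$$
x_j=R_{\mathrm{pa}(j),j},\qquad w_j=L_j^{-1}x_j .
$$
The DaO method lists the sources first and draws independent vectors $w_j\sim\mathrm{mPII}_{k_j}(\frac{p-j+1}2)$ for the other vertices. Hence
$$
\mathbb E\|w_j\|^2=\frac{k_j}{k_j+p-j+2}, \tag{3}
$$
which gives the values quoted for the fork.

### 2.4 Gap Problems

We reduce from two promise problems with constant parameters $B$ and $\delta>0$.

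- **Gap-SAT.** The input is a formula with $m$ clauses of at most three literals, each variable occurring in at most $B$ clauses. Either it is satisfiable, or every assignment violates at least $\delta m$ clauses.
- **Gap-Cover.** The input is a family of three-element subsets of an $n$-element set, each element lying in at most $B$ of these triples. Either some subfamily partitions the set, or every disjoint subfamily leaves at least $\delta n$ elements uncovered.

For suitable $B$ and $\delta$, both problems are NP-hard. For Gap-SAT this follows from the PCP theorem; see Feige (1998). For Gap-Cover it is the theorem of Petrank (1994) on bounded three-dimensional matching.

The *randomized Gap Exponential Time Hypothesis* (Gap-ETH) says that, for some $B$ and $\delta,\kappa>0$, no bounded-error randomized algorithm solves Gap-SAT in time $O(2^{\kappa m})$. It is due to Dinur (2016) and Manurangsi and Raghavendra (2017). We use the form in Manurangsi (2020, Conjecture 2).

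## 3 Methods

We first compute the density that the Onion coordinates must have. We then sample from it and bound the cost.

### 3.1 The Uniform Law in Onion Coordinates

**Lemma 1.** *The map $R\mapsto w$ is a bijection from $\mathcal M(\mathcal G)$ onto the product of the open unit balls in $\mathbb R^{k_j}$. The map $R\mapsto x$ is a bijection onto an open set $D(\mathcal G)\subseteq(-1,1)^E$. Both inverses are smooth, $\omega_j=1-\|w_j\|^2$, and*
$$
dx=\prod_{j\in V}\det(R_{\mathrm{pa}(j)})^{1/2}\,dw. \tag{4}
$$
*If $U$ is ancestral, then $R_U$ depends only on $(w_j)_{j\in U}$.*

**Proof.** Suppose $R_{[j-1]}$ has been constructed. The Markov property at $j$ is equivalent to
$$
R_{ij}=R_{i,\mathrm{pa}(j)}R_{\mathrm{pa}(j)}^{-1}x_j\qquad(i<j). \tag{5}
$$
So $x_j$ determines the new column. The Schur complement of $R_{[j-1]}$ in $R_{[j]}$ is
$$
\omega_j=1-x_j^\top R_{\mathrm{pa}(j)}^{-1}x_j=1-\|w_j\|^2 .
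$$
The extension is thus positive definite exactly when $\|w_j\|<1$. Induction gives both bijections.

Each $L_j$ is a smooth function of the earlier coordinates. The Jacobian of $w\mapsto x$ is therefore block triangular, with invertible diagonal blocks $L_j$. This proves (4) and shows that the map is a diffeomorphism onto an open set. Finally, for $i,j\in U$, equation (5) involves only vertices of $U$. ∎

Equation (4) locates the error in the earlier proof. That proof changes variables with the factor $\det(R_{[j-1]})^{1/2}$, which belongs to a map in dimension $j-1$. Only $k_j$ coordinates are random, and their factor is $\det(R_{\mathrm{pa}(j)})^{1/2}$.

**Proposition 2.** *Let the sources be listed first. The DaO method has law $\lambda_{\mathcal G}$ if and only if $\mathrm{fa}(j)\subseteq\mathrm{pa}(l)$ for all non-sources $j<l$.*

**Proof.** The unnormalized densities in $w$ are $\prod_j\omega_j^{(p-j)/2}$ and $\prod_l\det(R_{\mathrm{pa}(l)})^{1/2}$. Both are continuous and equal one at $w=0$. The laws agree exactly when these functions agree.

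Fix an edge $i\to j$. Evaluate both functions at the matrix in $\mathcal M(\mathcal G)$ whose only nonzero correlation is $R_{ij}=\rho$. The values are $(1-\rho^2)^{(p-j)/2}$ and $(1-\rho^2)^{r/2}$, where $r$ counts the common children of $i$ and $j$. Equality forces every $l>j$ to be a child of both. This proves necessity.

Conversely, under the stated condition, (1) and (2) give $\det R_{\mathrm{pa}(l)}=\prod_{j<l}\omega_j$ for every $l$, because sources have $\omega_j=1$. Multiplying over $l$ proves sufficiency. ∎

### 3.2 Sampling Exactly on Every DAG

We split (4) into a part that can be sampled directly and a remainder. Call an edge $j\to l$

- *nested* if $\mathrm{pa}(j)\subseteq\mathrm{pa}(l)$;
- *free* if it is not nested and $j$ is unrelated to every parent of $l$ that precedes $j$;
- *tangled* otherwise.

Let $c_j$ count the nested edges leaving $j$. Put $v_{jl}=\mathrm{Var}(X_j\mid X_{\mathrm{pa}(l)\cap[j-1]})$.

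For each tangled edge $j\to l$, take the set of ancestors of $l$. Merge overlapping sets until they are disjoint, and call the results *blocks*. Each block is ancestral, and each tangled edge lies in exactly one block. For a block $U$, define
$$
h_U=\prod_{j\to l\text{ tangled in }U}v_{jl}^{1/2}\in(0,1].
$$

**Lemma 3.** *The function $h_U$ depends only on $(w_j)_{j\in U}$. Under $\lambda_{\mathcal G}$, the density of $w$ is proportional to*
$$
\prod_j(1-\|w_j\|^2)^{c_j/2}\prod_U h_U .
$$

**Proof.** The first claim follows from Lemma 1. By (2) and (4), the density is proportional to $\prod_{j\to l}v_{jl}^{1/2}$. A nested edge has $v_{jl}=\omega_j$ by (1). A free edge has $v_{jl}=1$, since $X_j$ is uncorrelated with every conditioning variable. ∎

Define the *proposal* for a non-source $j$ to be $\mathrm{mPII}_{k_j}(\frac{c_j+1}2)$. Sources have no coordinates to draw. In upper bounds we count real arithmetic operations, square roots, and draws from standard univariate laws.

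**Theorem 4.** *Let $\mathcal G$ be any DAG. For each block $U$, repeatedly draw $(w_j)_{j\in U}$ independently from the proposals, accepting with probability $h_U$. Draw every remaining $w_j$ once from its proposal. The resulting matrix has law $\lambda_{\mathcal G}$.*

*If $E_U$ is the set of edges inside $U$, the expected number of rounds for $U$ satisfies*
$$
T_U\le\min\Big\{2^{|E_U|},\ \prod_{j\to l\text{ tangled in }U}\sqrt{k_j+1}\Big\}. \tag{6}
$$
*The expected cost is $O(p^4\max_U T_U)=O(2^{|E|}p^4)$, where the maximum is one if there are no blocks.*

**Proof.** An accepted draw has density proportional to the proposal density times $h_U$. The blocks are disjoint and are sampled independently. The joint density is therefore the one in Lemma 3.

We have $1/T_U=\mathbb E h_U$ under the proposals. Let $u_j$ count the tangled edges leaving $j\in U$. By (1) and independence,
$$
1/T_U\ge\prod_{j\in U:\,u_j>0}\mathbb E\,\omega_j^{u_j/2}.
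$$
Edges leaving sources are nested, so $k_j>0$ in each factor. Fix a factor and put $a=k_j/2$ and $s=u_j/2$. The variable $\omega_j\sim\mathrm{beta}(1+c_j/2,a)$ stochastically dominates $Y\sim\mathrm{beta}(1,a)$, because the likelihood ratio is nondecreasing.

Let $y=(a+s)/2$. Log-convexity of $\Gamma$ and the duplication formula give
$$
\frac1{\mathbb EY^s}=\frac{\Gamma(1+a+s)}{\Gamma(1+a)\Gamma(1+s)}
\le\frac{\Gamma(1+2y)}{\Gamma(1+y)^2}
=\frac{4^y}{\pi}\int_0^\pi\sin^{2y}t\,dt\le2^{a+s}.
$$
Since $\sum_{j\in U}(k_j+u_j)/2\le|E_U|$, the first bound in (6) follows.

The function $t\mapsto 1/t-1/(t+a)$ is convex on $(0,\infty)$, so
$$
-\mathbb E\log Y=\sum_{r\ge1}\Big(\frac1r-\frac1{r+a}\Big)
\le\int_{1/2}^\infty\Big(\frac1t-\frac1{t+a}\Big)dt=\log(1+2a).
$$
Jensen's inequality gives $\mathbb EY^s\ge(k_j+1)^{-u_j/2}$. This is the second bound.

A round takes $O(p^3)$ operations per vertex of its block. The block sizes sum to at most $p$, which proves the cost bound. ∎

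There is no rejection when there are no tangled edges. This covers polytrees, complete DAGs, DAGs of depth one, and every DAG satisfying the condition of Proposition 2. In particular it covers all DAGs of in-degree at most one.

### 3.3 The Block Onion Method

The subroutine $\mathtt{Layer}(j,S)$ adds vertex $j$ to an already constructed ancestral set $S\subseteq[j-1]$ containing $\mathrm{pa}(j)$. It computes $L_j$ and sets
$$
\beta_j=L_j^{-\top}w_j,\qquad \omega_j=1-\|w_j\|^2,\qquad R_{S,j}=R_{S,\mathrm{pa}(j)}\beta_j .
$$
With parents listed in increasing order, $v_{jl}^{1/2}$ is the diagonal entry of $L_l$ belonging to $j$. So $h_U$ requires no further factorization.

> **Algorithm 1:** $\mathtt{BlockOnion}(\mathcal G)$
>
> 1. Classify the edges. Compute the numbers $c_j$ and the blocks.
> 2. For each block $U$, repeat until acceptance:
>    - for $j\in U$ in increasing order, draw $w_j$ from its proposal and run $\mathtt{Layer}(j,U\cap[j-1])$;
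>    - accept with probability $h_U$.
> 3. Draw $w_j$ from its proposal for every $j$ outside the blocks.
> 4. Run $\mathtt{Layer}(j,[j-1])$ for $j=1,\dots,p$. Return $R$, $(\beta_j)$ and $(\omega_j)$.

### 3.4 Running Time on Random DAGs

An Erdős–Rényi DAG of average degree $\alpha$ has $\alpha p/2$ edges, chosen uniformly from the pairs $i<j$.

**Theorem 5.** *Let $p$ be sufficiently large and $\alpha\le(\log p)/100$. With probability at least $1-p^{-1/3}$, every block of an Erdős–Rényi DAG contains just one tangled edge. On such a DAG, $T_U\le\sqrt p$ for every block.*

**Proof.** Let $j\to l$ be tangled. Choose a parent $i<j$ of $l$ related to $j$, and take the largest common ancestor of $i$ and $j$. Directed paths from it to $i$ and to $j$ share no other vertex. Extending both paths to $l$ gives a cycle in the underlying undirected graph. This cycle determines the edge: $l$ is its largest vertex, and $j$ is the larger neighbor of $l$ on it.

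Suppose a block has more than one tangled edge. Then some two distinct tangled edges have heads with a common ancestor. Take their two cycles, together with directed paths from that ancestor to the two heads. The union is connected and contains two distinct cycles. If it has $s$ vertices, it therefore has at least $s+1$ edges.

This subgraph is a union of at most six directed paths, and a directed path is determined by its vertex set. There are thus at most $64^s$ such subgraphs on any $s$ given vertices. Any $r$ specified edges are all present with probability at most $q^r$, where $q=\alpha/(p-1)$. The failure probability is at most
$$
\sum_s\binom ps64^sq^{s+1}\le q\,e^{64pq}\le p^{-0.36+o(1)} .
$$
The bound on $T_U$ follows from (6). ∎

## 4 Hardness of Uniform Sampling

Our lower bounds allow a very inaccurate output. Round all entries of a matrix to two decimal places. A *weak sampler* for $\lambda_{\mathcal G}$ is a randomized algorithm whose output is within total variation distance $1-1/p$ of a rounded draw from $\lambda_{\mathcal G}$. Weak samplers for $\sigma_{\mathcal G}$ are defined in the same way.

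Let $\mathfrak G_\Delta$ be the class of DAGs with in-degree at most two and with degree and depth at most $\Delta$. Both reductions start from a *core* whose correlations encode candidate solutions. They then add descendants that give good solutions more volume.

### 4.1 Cores and Mixers

In each core $\mathcal C$, any two parents of a vertex are unrelated. Then $R_{\mathrm{pa}(j)}=I$ and $x_j=w_j=\beta_j$. The domain $D=D(\mathcal C)$ is a product of open intervals and discs. By (5), the entries of $R$ are polynomials in $x$, so they extend to the closure $\overline D$.

Our cores have degree and depth bounded in terms of $B$. Consequently each row of $R$ has $O(1)$ nonzero entries, each entry depends on $O(1)$ coordinates, and each coordinate affects $O(1)$ entries. All first partial derivatives are $O(1)$ on $\overline D$. These constants depend only on $B$.

Let $d$ be the number of core edges. For $x^*\in\overline D$ and $0<\eta<1$, convexity gives
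$$
D_\eta=(1-\eta)x^*+\eta D\subseteq D,\qquad \mathrm{vol}\,D_\eta=\eta^d\,\mathrm{vol}\,D. \tag{7}
$$
On $D_\eta$, every correlation is within $O(\eta)$ of its value at $x^*$.

A *mixer* on pairwise unrelated vertices $y_1,\dots,y_r$ consists of new vertices $z_1,\dots,z_r$, with edges $y_i\to z_i$ and, for $i>1$, $z_{i-1}\to z_i$. Its *output* $z_r$ satisfies
$$
X_{z_r}=\sum_i\theta_iX_{y_i}+Z',\qquad \sum_i\theta_i^2\le1 .
$$
Here $Z'$ is a combination of the errors of the mixer's own vertices, and $\theta_i$ is the product of the edge coordinates along the path from $y_i$ to $z_r$.

In $\overline D$, any one weight $\theta_i$ can take any value in $[-1,1]$ while the others vanish. To achieve this, put that value on $y_i\to z_i$, ones on the rest of the path, and zeros on the other mixer edges.

### 4.2 The Edge-Uniform Law

A common child of $a$ and $b$ multiplies the volume by $\pi\sqrt{1-R_{ab}^2}$, which favors weak correlation. We need a gadget with the opposite effect. The idea is that being uncorrelated with both $a$ and $b$ imposes two constraints in general, but only one when $X_a=X_b$.

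A *probe* on $(a,b)$ consists of:

- a vertex $b'$ with parent $b$;
- a vertex $g$ with parents $a,b'$;
- $N$ vertices with parents $a,g$, and $N$ vertices with parents $b,g$.

Given the existing correlations, the volume of admissible values for the probe's edge coordinates depends only on $\rho=R_{ab}$. Denote it by $W(\rho)$, and let $W^*=\sup_{|\rho|<1}W(\rho)$. The probe has $4N+3$ edges, so $0<W^*\le2^{4N+3}$.

**Lemma 6.** *The function $W$ is lower semicontinuous. For a sufficiently large absolute constant $N$, we have $W(\rho)\le W^*/4$ whenever $|\rho|\le3/4$.*

**Proof.** Let $t=R_{bb'}$, so that $R_{ab'}=t\rho$. Let $(u,z)$ be the regression coefficients of $g$ on $(a,b')$. The map from $(u,z)$ to the edge coordinates of $g$ has determinant $1-t^2\rho^2$. Also,
$$
R_{ag}=u+\rho tz,\qquad R_{bg}=\rho u+tz .
$$
Integrating out the $2N$ children gives $W(\rho)=\pi^{2N}I(\rho)$, where
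$$
I(\rho)=\int(1-t^2\rho^2)\Big[\big(1-(u+\rho tz)^2\big)\big(1-(\rho u+tz)^2\big)\Big]^{N/2}dt\,du\,dz .
$$
The integral is over $|t|<1$ and $u^2+2t\rho uz+z^2<1$. This formula also defines $I(1)$. The inequalities are strict, and the integrand is continuous and positive where they hold. By Fatou's lemma, $I$ is lower semicontinuous on $(-1,1]$. In particular, $W^*\ge\pi^{2N}I(1)$.

At $\rho=1$, substitute $y=u+tz$. The region becomes $y^2+(1-t^2)z^2<1$. Integrating over $z$ and then $t$ gives
$$
I(1)=\pi\int_{-1}^1(1-y^2)^{N+1/2}\,dy=\Theta(N^{-1/2}).
$$

Now let $|\rho|\le3/4$. On the region of integration $(1-t^2\rho^2)z^2<1$, so $|z|<2$. Moreover,
$$
(u+\rho tz)^2+(\rho u+tz)^2\ge(1-|\rho|)^2(u^2+t^2z^2)\ge\frac{u^2+t^2z^2}{16}.
$$
Using $1-s\le e^{-s}$ and integrating over $u$ and $z$, we obtain
$$
I(\rho)\le\sqrt{\frac{32\pi}N}\int_{-1}^1\min\Big\{4,\frac1{|t|}\sqrt{\frac{32\pi}N}\Big\}\,dt=O\Big(\frac{\log N}N\Big),
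$$
uniformly in $\rho$. For large $N$ this is at most $I(1)/4$. ∎

Fix such an $N$ for all probes. We may assume that no clause repeats a variable, by deleting repeated literals and tautologies, and that every variable occurs.

**Lemma 7.** *Fix $B$ and $\delta$. There is a constant $\Delta$ and a polynomial-time map from Gap-SAT instances to DAGs $\mathcal G\in\mathfrak G_\Delta$ with $O(m)$ vertices, with the following property. If the formula is satisfiable, then with probability at least $1-2^{-m}$ a rounded draw from $\lambda_{\mathcal G}$ yields, in polynomial time, an assignment violating fewer than $\delta m$ clauses.*

**Proof.** *Construction.* Create a source $s_\ell$ for each literal $\ell$, both positive and negative. For each variable create a vertex whose parents are its two literal sources. Let $y_\ell$ be the correlation of $s_\ell$ with this vertex. Then $y_\ell^2+y_{\neg\ell}^2<1$.

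For each clause $C$, add a mixer on its variable vertices, with output $a_C$ and weights $\theta$. Add a second mixer on its literal sources, with output $b_C$ and weights $\theta'$. This core has $d\le16m$ edges. By Cauchy–Schwarz,
$$
\rho_C:=R_{a_Cb_C}=\sum_{\ell\in C}\theta_\ell\theta'_\ell y_\ell,\qquad |\rho_C|\le\max_{\ell\in C}|y_\ell| . \tag{8}
$$
Attach $M$ separate probes to every pair $(a_C,b_C)$, for a constant $M$ chosen below. By Lemma 1 and Fubini's theorem, the marginal density of the core coordinates on $D$ is proportional to
$$
F(x)=\prod_CW(\rho_C)^M .
$$

*Decoding.* For each variable, make true the literal with the larger rounded value of $|y_\ell|$, breaking ties arbitrarily. If $|y_\ell|>3/4$, then $|y_{\neg\ell}|<0.67$, so $\ell$ is made true. By (8), every violated clause has $|\rho_C|\le3/4$.

Let $D_{\rm bad}\subseteq D$ be the set on which at least $\delta m$ clauses are violated. Lemma 6 gives
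$$
\int_{D_{\rm bad}}F\le(W^*)^{Mm}\,4^{-\delta Mm}\,\mathrm{vol}\,D .
$$

*Total volume.* By lower semicontinuity, $W>2^{-\delta}W^*$ on an open interval around some $\rho^*\in(-1,1)$. Take a satisfying assignment. Set $y_\ell=1$ for true literals and $y_\ell=0$ for false ones. In each clause choose a true literal $\ell$, set $\theta_\ell=\rho^*$ and $\theta'_\ell=1$, and make the other weights zero. This gives $x^*\in\overline D$ with every $\rho_C=\rho^*$.

For a sufficiently small constant $\eta$, every $\rho_C$ stays in that interval throughout $D_\eta$. By (7),
$$
\int_DF\ge(W^*)^{Mm}\,2^{-\delta Mm}\,\eta^{16m}\,\mathrm{vol}\,D .
$$
The probability of $D_{\rm bad}$ is therefore at most $(\eta^{-16}2^{-\delta M})^m$. Since $\eta$ does not depend on $M$, a large constant $M$ makes this at most $2^{-m}$. The size, degree and depth bounds follow because $M$ and $N$ are constants. ∎

### 4.3 The Surface-Uniform Law

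Surface area also measures changes in the correlations of nonadjacent vertices. Separate probes then interact, so we use a different construction.

Take a Gap-Cover instance. We may assume that the triples are distinct and that every element lies in some triple. The core has a source $s_T$ for each triple $T$. For each element $a$, it has a mixer on the sources of the triples containing $a$. We identify $a$ with the output of this mixer.

The weights $\theta_{aT}=R_{a,s_T}$ form a vector $\theta_a$ of norm at most one, supported on the triples containing $a$. For distinct elements, $R_{ab}=\langle\theta_a,\theta_b\rangle$. Put
$$
\mu_a=\sum_bR_{ab}^2,
$$
where $b$ runs over all elements, including $a$.

*Select* a triple $T$ if the rounded value of $|\theta_{aT}|$ is at least $0.8$ for all $a\in T$. Selected triples are disjoint, since $2(0.795)^2>1$. Let $\varepsilon=1/(100\sqrt B)$, and call $a$ *deficient* if $\mu_a<3-\varepsilon^2$.

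**Lemma 8.** *Every element has $\mu_a\le3$. If the selected triples leave at least $\delta n$ elements uncovered, then at least $\delta n/(2B+1)$ elements are deficient.*

**Proof.** For $b\ne a$, obtain $\theta_{a|b}$ from $\theta_a$ by setting to zero the coordinates of triples that do not contain $b$. Then $R_{ab}=\langle\theta_{a|b},\theta_b\rangle$ and $\sum_{b\ne a}\|\theta_{a|b}\|^2=2\|\theta_a\|^2$. Hence
$$
3-\mu_a=2(1-\|\theta_a\|^2)+\sum_{b\ne a}\big(\|\theta_{a|b}\|^2-R_{ab}^2\big). \tag{9}
$$
Since $\|\theta_b\|\le1$,
$$
\|\theta_{a|b}\|^2-R_{ab}^2\ge\|\theta_{a|b}-R_{ab}\theta_b\|^2\ge0. \tag{10}
$$
This proves $\mu_a\le3$.

Suppose that neither $a$ nor any element sharing a triple with $a$ is deficient. By (9), $\|\theta_a\|^2\ge1-\varepsilon^2/2$, so some $T$ has $\theta_{aT}^2\ge1/(2B)$. For $b\in T\setminus\{a\}$, applying (9) and (10) at both $a$ and $b$ gives
$$
|\theta_{aT}-R_{ab}\theta_{bT}|\le\varepsilon,\qquad|\theta_{bT}-R_{ab}\theta_{aT}|\le\varepsilon .
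$$
Thus $(1-R_{ab}^2)|\theta_{aT}|\le2\varepsilon$, and so $1-R_{ab}^2<0.03$.

The squared coordinates of $\theta_a$ on triples missing $b$ sum to at most $1-\|\theta_{a|b}\|^2\le1-R_{ab}^2$. Every other triple containing $a$ misses one of the two elements of $T\setminus\{a\}$. Therefore
$$
\theta_{aT}^2\ge1-\varepsilon^2/2-0.06>0.9 .
$$
It follows that $|\theta_{bT}|\ge|\theta_{aT}|-\varepsilon>0.9$ for both $b\in T\setminus\{a\}$. So $T$ is selected and covers $a$.

Every uncovered element is thus deficient or shares a triple with a deficient element. Each deficient element accounts for at most $2B+1$ of them. ∎

**Lemma 9.** *Fix $B$ and $\delta$. Form $\mathcal G$ by giving every element $N$ new children, each with no other parent. For a sufficiently large constant $N$, the following holds. If the instance has an exact cover, then with $\sigma_{\mathcal G}$-probability at least $1-2^{-n}$ the selected triples leave fewer than $\delta n$ elements uncovered.*

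**Proof.** Throughout, $K$ and the implied constants depend only on $B$. The core has $d=O(n)$ edges.

For a new child $i$, let $a(i)$ be its parent and $t_i\in(-1,1)$ its edge coordinate. Its correlations with a core vertex $v$ and with another new child $i'$ are
$$
R_{iv}=t_iR_{a(i)v},\qquad R_{ii'}=t_it_{i'}R_{a(i)a(i')} .
$$
By the area formula, surface measure has density $J=\sqrt{\det H}$ on $D\times(-1,1)^{nN}$. Here $H$ is the Gram matrix of the derivatives of the vector of all correlations with respect to the edge coordinates. Put
$$
S_a=\sum_iR_{a,a(i)}^2t_i^2,\qquad\text{so that}\qquad \sum_aS_a=\sum_i\mu_{a(i)}t_i^2 . \tag{11}
$$

*Step 1: bounds on $J$.* A core coordinate affects $O(N^2)$ correlations, each with bounded derivative. The derivative vector for $t_i$ has squared norm at most $K+S_{a(i)}$. Hadamard's inequality gives
$$
J\le(KN)^d\prod_a(K+S_a)^{N/2}. \tag{12}
$$

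The edge coordinates are themselves correlations, so $H\succeq I$. Let $H_t$ be the principal submatrix indexed by the $t_i$. Its Schur complement in $H$ also dominates the identity, and hence $\det H\ge\det H_t$.

Keep only the contributions of the correlations $R_{i,a(i)}$ and $R_{ii'}$. For any vector $\xi$,
$$
\begin{aligned}
\xi^\top H_t\xi&\ge\sum_i\xi_i^2+\sum_{i<i'}R_{a(i)a(i')}^2(\xi_it_{i'}+\xi_{i'}t_i)^2\\
&=\sum_i\big(1+S_{a(i)}-2t_i^2\big)\xi_i^2+\sum_{i,i'}R_{a(i)a(i')}^2(\xi_it_i)(\xi_{i'}t_{i'}).
\end{aligned}
$$
The last sum is nonnegative by the Schur product theorem. Whenever all $S_a>1$, it follows that
$$
J\ge\prod_a(S_a-1)^{N/2}. \tag{13}
$$

*Step 2: the area of the bad set.* For $\tau>0$, consider the density proportional to $e^{t^2/(2\tau)}$ on $(-1,1)$. Its second moment is continuous in $\tau$ and lies in $(1/3,1)$. By the intermediate value theorem we can fix $\tau\in(1/3,1)$ for which this second moment equals $\tau$. Define
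$$
\phi(\mu)=\int_{-1}^1e^{\mu t^2/(6\tau)}dt,\qquad\Lambda=(3\tau N/e)^{Nn/2}.
$$
The function $\phi$ is strictly increasing.

Apply the inequality $y\le y_0e^{y/y_0-1}$, with $y_0=3\tau N$, to each $K+S_a$ in (12). By (11), the integral over $t$ then factors:
$$
\int J\,dt\le e^{O(n\log N)}\Lambda\prod_a\phi(\mu_a)^N .
$$
Let $r=\phi(3-\varepsilon^2)/\phi(3)<1$. By Lemma 8, the set on which at least $\delta n$ elements are uncovered has area at most
$$
e^{O(n\log N)}\,\Lambda\,\phi(3)^{Nn}\,r^{N\delta n/(2B+1)}\,\mathrm{vol}\,D. \tag{14}
$$

*Step 3: the total area.* Take an exact cover. Choose $x^*\in\overline D$ so that each $\theta_a$ is the unit vector of the triple covering $a$. Then every $\mu_a$ equals 3 at $x^*$, and is at least $3-O(1/N)$ on $D_{1/N}$.

Let
$$
Q=\Big\{t\in(-1,1)^N:\Big|\sum_it_i^2-\tau N\Big|\le\sqrt N\Big\}.
$$
Under the product density $\phi(3)^{-N}\exp(\sum_it_i^2/(2\tau))$, the sum $\sum_it_i^2$ has mean $\tau N$ and variance at most $N/4$. Chebyshev's inequality gives $Q$ probability at least $3/4$. Bounding the density on $Q$ yields
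$$
\mathrm{vol}\,Q\ge\phi(3)^Ne^{-N/2-O(\sqrt N)} .
$$
On $D_{1/N}\times Q^n$ we have $S_a\ge\mu_a(\tau N-\sqrt N)$, so $S_a-1\ge3\tau N(1-O(N^{-1/2}))$. By (7) and (13), the total area is at least
$$
e^{-O(n\sqrt N)}\,\Lambda\,\phi(3)^{Nn}\,\mathrm{vol}\,D. \tag{15}
$$
The ratio of (14) to (15) is at most $\big(e^{O(\sqrt N)}r^{N\delta/(2B+1)}\big)^n$. For a large constant $N$, this is at most $2^{-n}$. ∎

### 4.4 The Lower Bounds

**Theorem 10.**

1. *There is a constant $\Delta$ such that, unless $\mathrm{NP}=\mathrm{RP}$, neither $\lambda_{\mathcal G}$ nor $\sigma_{\mathcal G}$ has a weak sampler with polynomial expected running time on $\mathfrak G_\Delta$.*
2. *Under randomized Gap-ETH, there are constants $\Delta$ and $\kappa'>0$ such that $\lambda_{\mathcal G}$ has no weak sampler with expected running time $O(2^{\kappa'|E|}p^{C})$ on $\mathfrak G_\Delta$, for any constant $C$.*

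**Proof.** Given a Gap-SAT instance, build the DAG of Lemma 7, run the weak sampler, and decode an assignment. Accept if it violates fewer than $\delta m$ clauses.

A negative instance is never accepted. A satisfiable instance is accepted with probability at least $1/p-2^{-m}$. Since $p=O(m)$, this is at least $1/(2p)$ for large $m$, and smaller instances can be solved directly.

Repeating $O(p)$ times raises the acceptance probability to $0.9$. Stopping at ten times the bound on the total expected running time loses at most $0.1$, by Markov's inequality. A polynomial-time weak sampler for $\lambda_{\mathcal G}$ therefore gives $\mathrm{NP}=\mathrm{RP}$. Since $|E|=O(m)$, a sampler as in part 2 contradicts Gap-ETH once $\kappa'$ is small enough.

For $\sigma_{\mathcal G}$, apply the same argument to Gap-Cover and the DAG of Lemma 9. That DAG has $O(n)$ vertices, in-degree at most two, and bounded degree and depth. Accept if the selected triples are disjoint and leave fewer than $\delta n$ elements uncovered. ∎

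## 5 Discussion

Uniform sampling of the edge correlations can be done exactly on every DAG. Its worst-case cost is $2^{O(|E|)}$ up to polynomial factors, and under randomized Gap-ETH the exponent must be linear in $|E|$. The threshold in the in-degree is sharp: one parent per vertex requires no rejection, while two already give NP-hardness.

The two notions of uniformity also differ computationally. The DAGs of Lemma 9 have no tangled edges. On them the edge-uniform law is sampled in one pass, although sampling the surface-uniform law is NP-hard.

### 5.1 Insights into Previous Simulations

Equation (3) shows that the DaO method ties the explained variance of a vertex to its position in the order. In large sparse DAGs, this makes the explained variance of most vertices small.

It also reveals edge directions that the Markov property does not determine. On the chain $1\to\dots\to p$ with $p\ge3$, the DaO method makes $R_{p-1,p}$ uniform on $(-1,1)$ and independent of $R_{12}$, while $\mathbb ER_{12}^2=1/(p+1)$. Declaring the end with the weaker correlation to be the source fails with probability $\mathbb E|R_{12}|\le(p+1)^{-1/2}$. Under either uniform law, the chain and its reversal produce the same distribution of matrices.

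### 5.2 Limitations

The lower bounds are conditional and concern worst-case DAGs. They are stated for ordinary randomized algorithms, while the upper bounds count real operations; we have not analyzed floating-point error. Theorem 5 is asymptotic and gives no guarantee at sizes such as $p=100$ and $\alpha=10$, where the sampler remains exact but may be slow. For the surface-uniform law we prove hardness and give no new sampler. We report no experiments.

### 5.3 Future Directions

1. Find the largest average degree at which Erdős–Rényi DAGs admit efficient uniform sampling.
2. Analyze the Block Onion method on scale-free DAGs.
3. Determine whether the edge-uniform law can be sampled efficiently at depth two or at bounded treewidth.

## References

B. Andrews and E. Kummerfeld. Better simulations for validating causal discovery with the DAG-adaptation of the Onion method. arXiv:2405.13100, 2024.

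P. Breiding and O. Marigliano. Random points on an algebraic manifold. *SIAM Journal on Mathematics of Data Science*, 2, 2020.

I. Córdoba, G. Varando, C. Bielza, and P. Larrañaga. On generating random Gaussian graphical models. *International Journal of Approximate Reasoning*, 125:240–250, 2020.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

A. Fakhar, K. Polisano, I. Gannaz, and S. Achard. Graph-based correlation matrix generation: A convex optimization approach. arXiv:2607.22436, 2026.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

S. Ghosh and S. G. Henderson. Behavior of the NORTA method for correlated random vector generation as the dimension increases. *ACM Transactions on Modeling and Computer Simulation*, 13:276–294, 2003.

P. R. Hansen. Bartlett couplings of the onion and vine LKJ samplers. arXiv:2608.06116, 2026.

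R. J. Herman, J. Wahl, U. Ninad, and J. Runge. Unitless unrestricted Markov-consistent SCM generation: Better benchmark datasets for causal discovery. arXiv:2503.17037, 2025.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

D. Kurowicka. Joint density of correlations in the correlation matrix with chordal sparsity patterns. *Journal of Multivariate Analysis*, 129:160–170, 2014.

D. Lewandowski, D. Kurowicka, and H. Joe. Generating random correlation matrices based on vines and extended onion method. *Journal of Multivariate Analysis*, 100:1989–2001, 2009.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *SODA*, 2020. arXiv:1910.11850.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

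W. Ormaniec, S. Sussex, L. Lorch, B. Schölkopf, and A. Krause. Standardizing structural causal models. arXiv:2406.11601, 2024.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

A. Reisach, C. Seiler, and S. Weichwald. Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. In *NeurIPS*, 2021.
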